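\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\reg}{{\sf Reg}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Mixed Condition Numbers of Tikhonov Regularization at a Fixed
Parameter: Worst-Case Growth and the Effect of Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}
We determine how fast the mixed condition number of Tikhonov regularization in
standard form can grow with the number $n$ of unknowns when the parameter
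$\lambda$ is fixed. The matrix is real, with absolute row and column sums at
most one. The right-hand side is at most a fixed multiple of the solution in the
maximum norm. For $0<\lambda<1$ the worst case has the exact order $n^\theta$,
where $\theta\in(0,1/2)$ is given by
$\max_{s>0}\sinh((1-2\theta)s)/\cosh s=\lambda$. For $\lambda>1$ it is bounded.
The upper bound comes from a sharp decay law for the sorted entries of the
regularized inverse, which needs no sparsity or band structure.
For Toeplitz and Hankel matrices and every $0<\lambda<1$, the worst case still
grows at least like a positive power of $n$, even under structured
perturbations, but it is $O(n^{\theta-\varepsilon})$ for some
$\varepsilon=\varepsilon(\lambda)>0$. For Vandermonde and Cauchy matrices with
real nodes, under entrywise perturbations, it is bounded independently of $n$.
We also find the exact growth exponent of $\|N^{-1}\|_\infty$ for symmetric
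matrices with $\|N\|_\infty\le1$ and smallest eigenvalue at least a given
$\delta\in(0,1/2)$.
\end{quote}

{\small{\bf Keywords:} Tikhonov regularization, mixed condition number,
structured matrix, decay of inverses, norm-controlled inversion.

{\bf AMS Subject Classification:} 15A12, 15B05, 65F22, 65F35.}

\section{Introduction}

Tikhonov regularization replaces an ill-conditioned system $Ax\approx b$ by
\begin{equation}\label{tik}
\min_x\left\{\|Ax-b\|_2^2+\lambda^2\|Lx\|_2^2\right\},\qquad A\in\R^{m\times n}.
\end{equation}
Except in Subsection~\ref{sec:spd} we take the standard form $L=I$, whose
solution is
\[
x_\lambda=PA^\top b,\qquad P=(A^\top A+\lambda^2I)^{-1}.
\]
Since $\|PA^\top\|_2\le1/(2\lambda)$, the parameter controls the amplification
of errors in the 2-norm, whatever the size of the problem.

Rounding and measurement errors are often bounded entry by entry. The relevant
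quantity is then the mixed condition number of Gohberg and
Koltracht~\cite{GK}. Chu et al.~\cite{CLTW} gave a formula for it in the case
of \eqref{tik}. Diao, Wei and Qiao~\cite{DWQ} derived structured versions for
Toeplitz, Hankel, Vandermonde and Cauchy matrices, together with estimators. See
also \cite{MZ}, and \cite{Rump} for linear systems. These formulas evaluate a
given problem. They do not say whether regularization keeps the mixed condition
number under control, or how much structure contributes to that. The paper
\cite{DWQ} ends by proposing a study of the ratio between structured and
unstructured condition numbers. Here we compare worst cases over classes of
matrices, rather than two condition numbers of a single problem.

We scale $A$ so that its absolute row and column sums are at most one, and we
assume $\|b\|_\infty\le\beta\|x_\lambda\|_\infty$ for a fixed $\beta\ge2$. Let
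$W_\cS(n,\lambda)$ be the supremum of the mixed condition number over such
problems with at most $n$ unknowns and with $A$ in a class $\cS$. It is bounded
in $n$ when $\lambda>1$. For $0<\lambda<1$ define $\theta=\theta(\lambda)$ by
\[
\max_{s>0}\frac{\sinh((1-2\theta)s)}{\cosh s}=\lambda .
\]
For such a fixed $\lambda$ and $n\to\infty$ we prove that there are three
different behaviours:
\[
\begin{array}{ll}
\text{all matrices:}& c\,n^{\theta}\le W_\cS(n,\lambda)\le C\,n^{\theta},\\[3pt]
\text{Toeplitz or Hankel:}& n^{\theta_B-o(1)}\le W_\cS(n,\lambda)\le C\,n^{\theta-\varepsilon},\\[3pt]
\text{Vandermonde or Cauchy:}& W_\cS(n,\lambda)\le C .
\end{array}
\]
Here $\varepsilon=\varepsilon(\lambda)>0$. The exponent $\theta_B$ is defined
through Bessel functions, and satisfies $\theta_B>0$ and
$\theta_B\ge\frac12-\lambda$. The second line also holds for the structured
condition number of \cite{DWQ}. Thus no parameter below one makes the mixed
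condition number independent of the dimension. Toeplitz structure gains a power
of $n$ in the worst case, but it does not move the threshold $\lambda=1$. We do
not determine the exact Toeplitz exponent.

The closest earlier results come from harmonic analysis. That 2-norm bounds fail
to control absolute sums of an inverse goes back to Wiener and Pitt~\cite{WP}
and to Helson, Kahane, Katznelson and Rudin~\cite{HKKR}. Nikolski~\cite{Nik}
studied thresholds for such norm-controlled inversion, and \cite{Ohr} is a recent
contribution. Tessera~\cite{Tes} showed that matrices with bounded row and column
sums do not form an inverse-closed algebra. For band matrices, the entries of the
inverse decay exponentially~\cite{DMS}. To our knowledge, the exact order in the
dimension, the decay law of Theorem~\ref{thm:decay} and the gap between Toeplitz
and general matrices are new. Known ideas that enter the proofs are credited
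where they are used.

All data are real. We write $\|\cdot\|_q$ for vector norms and the induced matrix
norms, $e_l$ for a coordinate vector, and $\one$ for the vector of ones. Absolute
values, inequalities and scalar functions of vectors are taken entrywise. The
positive constants $c,C$ may depend on $\lambda$ and $\beta$, but never on the
matrix or its size.

Section~\ref{sec:pre} reduces the problem to a resolvent estimate.
Section~\ref{sec:gen} treats unstructured matrices, Section~\ref{sec:lin} the
linear structures and Section~\ref{sec:non} the nonlinear ones.
Section~\ref{sec:ex} gives examples, and the last section lists what remains open.

\section{Preliminaries}\label{sec:pre}

In this section we define the worst-case condition number and prove the
inequality from which the exponent $\theta$ arises.

\subsection{Mixed condition numbers}

Let $\Delta x$ be the change in $x_\lambda$ caused by $\Delta A$ and $\Delta b$.
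As in \cite{CLTW,DWQ},
\[
m^\reg(A,b)=\lim_{\epsilon\to0}\
\sup_{|\Delta A|\le\epsilon|A|,\ |\Delta b|\le\epsilon|b|}
\frac{\|\Delta x\|_\infty}{\epsilon\|x_\lambda\|_\infty}.
\]
If $\cS$ is the class of Toeplitz or of Hankel matrices, the structured number
$m^\reg_\cS(A,b)$ has the extra constraint $\Delta A\in\cS$. Hence
$m_\cS^\reg\le m^\reg$.

Dividing $A$, $b$ and $\lambda$ by a common factor changes neither number. We
assume throughout that
\begin{equation}\label{norm}
\|A\|_1\le1,\qquad\|A\|_\infty\le1,\qquad
0<\|b\|_\infty\le\beta\|x_\lambda\|_\infty ,
\end{equation}
with $\beta\ge2$ fixed. The last condition excludes the blow-up that comes merely
from a small denominator $\|x_\lambda\|_\infty$. Let $W_\cS(n,\lambda)$ be the
supremum of $m^\reg(A,b)$ under \eqref{norm}, over $A\in\cS$ with at most $n$
columns and any number of rows. We drop the subscript when $A$ is unrestricted.

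\begin{lemma}\label{lem:red}
\textup{(i)} Under \eqref{norm}, $m^\reg(A,b)\le2(1+\beta)\|P\|_\infty$.

\textup{(ii)} Let $0<\lambda\le1$, let $A$ be symmetric and doubly stochastic,
and let $b=\one$. Then \eqref{norm} holds and
\[
m^\reg(A,\one)\ge\tfrac12\left(\lambda\|(\lambda I-\ii A)^{-1}\|_\infty-1\right).
\]
The same lower bound holds for $m_\cS^\reg(A,\one)$ when $A\in\cS$.
\end{lemma}

\begin{proof}
Put $r=b-Ax_\lambda$. Differentiating the normal equations gives, to first order,
\begin{equation}\label{dx}
\Delta x=PA^\top(\Delta b-\Delta A\,x_\lambda)+P\,\Delta A^\top r .
\end{equation}
Both $\Delta b-\Delta A\,x_\lambda$ and $\Delta A^\top r$ have maximum norm at
most $\epsilon(1+\beta)\|x_\lambda\|_\infty$. This proves (i).

In (ii) we have $x_\lambda=\one/(1+\lambda^2)$, so \eqref{norm} holds. Perturbing
only $b$ shows that both condition numbers are at least $\|PA\|_\infty$. Finally,
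\[
(\lambda I-\ii A)^{-1}=\lambda P+\ii PA=\lambda^{-1}(I-PA\cdot A)+\ii PA
\]
has maximum norm at most $(1+2\|PA\|_\infty)/\lambda$.
\end{proof}

For $\lambda>1$ the Neumann series gives $\|P\|_\infty\le1/(\lambda^2-1)$, so
$W(n,\lambda)$ is bounded. For $\lambda\le1$ we use
\begin{equation}\label{K}
K=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\qquad G=(\lambda I+K)^{-1}.
\end{equation}
The matrix $K$ is skew-symmetric, its absolute row sums are at most one, and
$\|G\|_2\le1/\lambda$. From $G=(\lambda I-K)(\lambda^2I-K^2)^{-1}$ we get
\begin{equation}\label{col}
Ge_l=\begin{bmatrix}\lambda Pe_l\\APe_l\end{bmatrix}
\quad\text{for each column index $l$ of $A$.}
\end{equation}
Since $P$ is symmetric, this vector consists of row $l$ of $\lambda P$ and row
$l$ of $PA^\top$.

\subsection{A two-point inequality}

The parameters $\alpha\in[0,1]$ and $q\in[1,2]$ are always related by
$1/q=(1+\alpha)/2$. Put
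\[
\Phi(\alpha)=\sup_{s>0}\frac{\sinh\alpha s}{\cosh s}.
\]
This is a supremum of continuous convex functions, with $\Phi(0)=0$, $\Phi(1)=1$
and $\Phi>0$ on $(0,1]$. Any function with these properties is an increasing
homeomorphism of $[0,1]$. The supremum is attained for $0<\alpha<1$. In this
notation,
\[
\theta(\lambda)=\tfrac12\left(1-\Phi^{-1}(\lambda)\right),\qquad0<\lambda\le1 .
\]

The number $\Phi(\alpha)$ is known as the numerical radius of the rotation by a
right angle on real two-dimensional $\ell^q$; see \cite{MM}. Reducing an $\ell^q$
inequality to two points is a standard device for symmetric contraction
semigroups~\cite{LP,Haase}. We need it for test functions more general than
powers.

\begin{lemma}\label{lem:two}
Let $g$ be odd and positive on $(0,\infty)$, and suppose that
\begin{equation}\label{el}
r\le g(ry)/g(y)\le r^{q-1}\qquad(y>0,\ 0<r\le1).
\end{equation}
Put $\mu(y,z)=|yg(z)-zg(y)|/(yg(y)+zg(z))$ and $\mu(0,0)=0$. Then
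$\mu(y,z)\le\Phi(\alpha)$, and $\mu(y,z)\le g(|z|)/g(|y|)$ when $|z|<|y|$.
Every real vector $u$ satisfies
\begin{equation}\label{acc}
g(u)^\top(\lambda I+K)u\ge\sum_i\Big(\lambda-\max_j\mu(u_i,u_j)\Big)u_ig(u_i).
\end{equation}
In particular, if $\Phi(\alpha)<\lambda\le1$, then for real $v$
\begin{equation}\label{Gq}
\|Gv\|_q\le\|v\|_q/(\lambda-\Phi(\alpha)).
\end{equation}
\end{lemma}

\begin{proof}
The function $\mu$ is symmetric, even in each variable, and zero when $yz=0$. So
let $y>0$ and $z=ry$ with $0<r\le1$, and put $\rho=g(z)/g(y)$. Then
$\mu=(\rho-r)/(1+r\rho)\le\rho$. This quotient increases with $\rho$. At
$\rho=r^{q-1}$, with $r^q=e^{-2s}$, it equals $\sinh(\alpha s)/\cosh s$. This
proves the two bounds on $\mu$.

By skew-symmetry,
\[
|g(u)^\top Ku|
=\frac12\Big|\sum_{i,j}K_{ij}\big(u_jg(u_i)-u_ig(u_j)\big)\Big|
\le\sum_iu_ig(u_i)\sum_j|K_{ij}|\,\mu(u_i,u_j),
\]
which gives \eqref{acc}. For \eqref{Gq}, take $g(y)=\sign(y)|y|^{q-1}$ and $u=Gv$,
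and apply H\"older's inequality.
\end{proof}

\section{Unstructured Matrices}\label{sec:gen}

In this section we find the exact order of $W(n,\lambda)$, and then consider
general regularization matrices.

\subsection{Decay of the regularized inverse}

The bound \eqref{Gq} breaks down at $\Phi(\alpha)=\lambda$. A truncated power
gives a substitute at this endpoint.

\begin{theorem}\label{thm:decay}
Let $\|A\|_1,\|A\|_\infty\le1$ and $0<\lambda\le1$. In each row of $\lambda P$,
and in each row of $PA^\top$, the $j$-th largest modulus of an entry is at most
\[
\left(\frac{16}{\lambda^2j}\right)^{1-\theta(\lambda)} .
\]
\end{theorem}

\begin{proof}
Take $\alpha=\Phi^{-1}(\lambda)$, so that $1/q=1-\theta$, and let $u=Ge_l$. Fix
$\sigma>0$ and put $t=2\sigma/\lambda$. The odd function with
$g(y)=\min\{t^{q-2}y,\,y^{q-1}\}$ for $y>0$ satisfies \eqref{el}. Hence every term
on the right of \eqref{acc} is nonnegative.

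Suppose $|u_i|\le\sigma$. If $|u_j|\le t$, then $\mu(u_i,u_j)=0$, because $g$ is
linear on $[-t,t]$. If $|u_j|>t$, then
$\mu(u_i,u_j)\le g(\sigma)/g(t)=\lambda/2$. The left side of \eqref{acc} is
$g(u_l)$, which is at most $\lambda^{1-q}$ since $|u_l|\le1/\lambda$. Therefore
\[
\sum_{|u_i|\le\sigma}u_i^2\le\frac2\lambda\,t^{2-q}\lambda^{1-q}
\le\frac4{\lambda^2}\,\sigma^{2-q}\qquad\text{for all }\sigma>0 .
\]
Applying this on the ranges $2^k\sigma\le|u_i|\le2^{k+1}\sigma$ gives
\[
\#\{i:|u_i|\ge\sigma\}\le\frac4{\lambda^2}\sum_{k\ge0}
\frac{(2^{k+1}\sigma)^{2-q}}{(2^k\sigma)^2}\le\frac{16}{\lambda^2}\,\sigma^{-q}.
\]
The theorem follows from \eqref{col}.
\end{proof}

\subsection{The exact order}

The extremal matrices imitate the random walk on a homogeneous tree, whose
$\ell^q$ spectra are the classical ellipses~\cite{FP}. We allow a branching number
that is not an integer.

\begin{theorem}\label{thm:main}
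Let $0<\lambda<1$. For all sufficiently large $n$,
\[
c\,n^{\theta(\lambda)}\le W(n,\lambda)\le C\,n^{\theta(\lambda)} .
\]
The lower bound is attained by symmetric doubly stochastic matrices with $b=\one$.
\end{theorem}

\begin{proof}
Summing the bound of Theorem~\ref{thm:decay} over $j\le n$ gives
\begin{equation}\label{Pup}
\lambda\|P\|_\infty\le(16/\lambda^2)^{1-\theta}\,n^\theta/\theta ,
\end{equation}
and Lemma~\ref{lem:red}(i) yields the upper bound.

For the lower bound let $\alpha=\Phi^{-1}(\lambda)$, and choose $s>0$ with
$\sinh\alpha s=\lambda\cosh s$. Put
\[
d=e^{2s},\qquad\kappa=\frac1{2\cosh s},\qquad\xi=\kappa e^{\alpha s},
\]
so that $\xi=\lambda+\kappa^2/\xi$. Take disjoint index sets $V_0,\dots,V_h$ of
sizes $n_j=\lceil d^j\rceil$, and put $y_j=d^j/n_j$. Then
$(1+d^{-j})^{-1}\le y_j\le1$. Let $A_0$ be the symmetric matrix whose entries
between $V_j$ and $V_{j+1}$ all equal
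\[
\frac{d^{j+1}}{(1+d)\,n_jn_{j+1}},
\]
and whose other entries vanish. Its row sums on $V_j$ equal $y_j$ for $0<j<h$, and
are smaller than $y_j$ for $j=0,h$. Add $\delta_j\in[0,1]$ to the diagonal entries
on $V_j$ to obtain a doubly stochastic matrix $A$. Since $\delta_j\le d^{-j}$ for
$0<j<h$, we have $\sum_j\delta_j\le C$.

The normalized indicator vectors of the $V_j$ span an invariant subspace. On it,
$A$ acts as a tridiagonal matrix $H$ with diagonal entries $\delta_j$ and
off-diagonal entries $\kappa_j=\kappa\sqrt{y_jy_{j+1}}\le\kappa$. The leading
principal minors of $\lambda I-\ii H$ satisfy
\[
D_{-1}=1,\qquad D_0=\lambda-\ii\delta_0,\qquad
D_j=(\lambda-\ii\delta_j)D_{j-1}+\kappa_{j-1}^2D_{j-2}.
\]
Induction with $\xi=\lambda+\kappa^2/\xi$ gives
$|D_h|\le\prod_{j\le h}(\xi+\delta_j)\le C\xi^h$. Also
$\prod_{j<h}\kappa_j\ge c\kappa^h$. By Cramer's rule the corner entry of
$(\lambda I-\ii H)^{-1}$ has modulus
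\[
\frac{\prod_{j<h}\kappa_j}{|D_h|}\ge c\,e^{-\alpha sh}.
\]
The set $V_0$ has one element. The corresponding row of $(\lambda I-\ii A)^{-1}$
therefore has 1-norm at least $c\sqrt{n_h}\,e^{-\alpha sh}\ge c\,d^{\theta h}$.
The order of $A$ is at most $Cd^h$. Take the largest $h$ for which it is at most
$n$, and apply Lemma~\ref{lem:red}(ii).
\end{proof}

\begin{remark}
It follows that for $0<\lambda<1$ the exponent $1-\theta$ in
Theorem~\ref{thm:decay} cannot be increased. At the threshold,
Theorem~\ref{thm:decay} gives $W(n,1)=O(\log n)$.
\end{remark}

\subsection{General regularization matrices}\label{sec:spd}

For a general $L$, Lemma~\ref{lem:red}(i) remains true with $P=N^{-1}$, where
$N=A^\top A+\lambda^2L^\top L$ is positive definite. This leads to the question of
how large $\|N^{-1}\|_\infty$ can be, given $\|N\|_\infty$ and $\|N^{-1}\|_2$. Put
\[
\Psi(\alpha)=\max_{s\ge0}\frac{\cosh\alpha s-1}{\cosh\alpha s+\cosh s},
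\qquad0\le\alpha<1 .
\]
For $s>0$ the quotient increases strictly with $\alpha$. It tends to zero as
$s\to\infty$, locally uniformly in $\alpha<1$, and its supremum at $\alpha=1$ is
$1/2$. So $\Psi$ is an increasing homeomorphism of $[0,1)$ onto $[0,1/2)$.

\begin{theorem}\label{thm:spd}
Fix $0<\delta<1/2$. Over symmetric matrices $N$ of order at most $n$ with
$\|N\|_\infty\le1$ and smallest eigenvalue at least $\delta$,
\[
\sup\|N^{-1}\|_\infty=n^{(1-\Psi^{-1}(\delta))/2+o(1)} .
\]
\end{theorem}

\begin{proof}
Choose $\alpha$ with $w=\Psi(\alpha)<\delta$. Then
$|(1-w)\cosh\alpha s-1|\le w\cosh s$ for all real $s$. Given $u$, put
$g=\sign(u)|u|^{q-1}$ and $v=\sign(u)|u|^{q/2}$. If $|v_i/v_j|=e^s$, then
\[
u_ig_j+u_jg_i=2v_iv_j\cosh\alpha s,\qquad v_i^2+v_j^2=2|v_iv_j|\cosh s .
\]
Hence $|(1-w)(u_ig_j+u_jg_i)-2v_iv_j|\le w(v_i^2+v_j^2)$, and this is trivial when
$v_iv_j=0$. Summing against $N_{ij}$ gives
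\[
(1-w)\,g^\top Nu\ge v^\top Nv-w\|v\|_2^2\ge(\delta-w)\|u\|_q^q .
\]
Thus $\|N^{-1}e_l\|_q\le1/(\delta-w)$, and so
$\|N^{-1}\|_\infty\le n^{(1-\alpha)/2}/(\delta-w)$. Letting $\alpha$ approach
$\Psi^{-1}(\delta)$ proves the upper bound.

Now take $\alpha=\Psi^{-1}(\delta)$ and a maximizing $s$. With these values define
$d,\kappa,\xi,\kappa_j$ and $A_0$ as in the previous proof. The matrix $A_0$
vanishes on the orthogonal complement of the indicator vectors, so
$\|A_0\|_2\le2\kappa$. Put
\[
z=\frac{\cosh\alpha s}{\cosh s}=\xi+\frac{\kappa^2}{\xi},\qquad
N=\frac{zI-A_0}{1+z}.
\]
Then $\|N\|_\infty\le1$, and the eigenvalues of $N$ are at least
$(z-2\kappa)/(1+z)=\delta$.

The pivots of the tridiagonal form of $zI-A_0$ are $r_0=z$ and
$r_j=z-\kappa_{j-1}^2/r_{j-1}$. By induction $\xi\le r_j\le z$. Their upper limit
$r$ satisfies $r\le z-\kappa^2/r$, which forces $r=\xi$. So the corner entry of the
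inverse is $\prod\kappa_j/\prod r_j=e^{-\alpha sh+o(h)}$. As before,
$\|N^{-1}\|_\infty\ge d^{(1-\alpha)h/2+o(h)}$, while the order of $N$ is $O(d^h)$.
\end{proof}

\section{Linear Structures}\label{sec:lin}

In this section we show that Toeplitz and Hankel structure lowers the exponent of
Theorem~\ref{thm:main}, but not to zero. Reversing the rows of $A$ and $b$
exchanges the two structures and preserves $x_\lambda$, \eqref{norm} and the
condition numbers. We therefore give the proofs for Toeplitz matrices only.

\subsection{Polynomial growth persists}

The Bessel functions satisfy
$e^{\ii\tau\cos\omega}=\sum_{j\in\Z}\ii^jJ_j(\tau)e^{\ii j\omega}$. Put
\[
\phi_\alpha(\tau)=\log\|(J_j(\tau))_{j\in\Z}\|_q,\qquad
\Gamma(\alpha)=\sup_{\tau>0}\frac{\phi_\alpha(\tau)}{\tau}.
\]

\begin{lemma}\label{lem:bes}
The function $\Gamma$ is an increasing homeomorphism of $[0,1]$, and
$\Gamma(\alpha)\ge\alpha/2$. For $0<\alpha<1$ the supremum is attained, and
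$\phi_\alpha(\tau)=O(\log\tau)$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
By H\"older's inequality $\phi_\alpha(\tau)$ is convex in $\alpha$, and it is
continuous. Parseval's identity gives $\phi_0=0$. The exponential series gives
$\phi_1(\tau)\le\tau$, while $J_0(\tau)+2J_1(\tau)=1+\tau+O(\tau^2)$. Hence
$\Gamma(1)=1$. By Jensen's inequality,
\[
\phi_\alpha(1)\ge-\frac\alpha2\sum_jJ_j(1)^2\log J_j(1)^2 .
\]
All terms of this entropy are nonnegative. Since $J_0(1)=0.7651\ldots$,
$J_1(1)=0.4400\ldots$ and $J_2(1)=0.1149\ldots$, those with $|j|\le2$ already add
up to more than one. So $\Gamma(\alpha)\ge\alpha/2$, and $\Gamma$ is a
homeomorphism for the same reason as $\Phi$.

As $\tau\to0$, the bound $\sum|J_j(\tau)|^q\le1+(e^\tau-1)^q$ gives
$\phi_\alpha(\tau)=o(\tau)$ for $\alpha<1$. As $\tau\to\infty$, the identity
$\sum j^2J_j(\tau)^2=\tau^2/2$ and the Cauchy--Schwarz inequality give
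$\sum|J_j(\tau)|=O(\tau)$. The last two claims follow.
\end{proof}

For $0<\lambda<1$ define
\[
\theta_B(\lambda)=\tfrac12\left(1-\Gamma^{-1}(\lambda)\right).
\]
By the lemma, $\theta_B>0$ and $\theta_B\ge\frac12-\lambda$.

As in the classical constructions \cite{WP,HKKR}, we start from many independent
frequencies. To obtain a rate, we then map $\Z^d$ into a small cyclic group by a
random homomorphism, as in universal hashing. For $g\in\Z_n^d$ and
$u\in\ell^1(\Z^d)$, let $(\pi_gu)(k)$ be the sum of $u(x)$ over all $x$ with
$g\cdot x\equiv k\pmod n$.

\begin{lemma}\label{lem:hash}
Let $n$ be prime and let $u=v+w\in\ell^1(\Z^d)$ be complex, with $v$ supported in
the box $\|x\|_\infty<n/2$. Suppose that $v$ takes one value, of modulus $\nu>0$,
on a set $T$ with $|T|\le n$. Then for some $g$,
\[
\|\pi_gu\|_1\ge\frac{\nu|T|}2-\frac{|T|\,\|v\|_2}{\sqrt n}-3\|w\|_1
-2\Big|\sum_xu(x)\Big| .
\]
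\end{lemma}

\begin{proof}
Choose $g$ uniformly at random. Two distinct points of the box have the same image
with probability $1/n$. So for $v'$ supported in the box,
\[
\E\langle\pi_gv,\pi_gv'\rangle
=\Big(1-\frac1n\Big)\langle v,v'\rangle+\frac1n\sum v\;\overline{\sum v'} .
\]
Put $\Sigma=|\sum v|$, $\psi=\pi_g1_T$ and $\psi_0=\min\{\psi,1\}$. Then
\begin{gather*}
|\E\langle\pi_gv,\psi\rangle|\ge\tfrac12\nu|T|-\Sigma,\qquad
\E\|\pi_gv\|_2^2\le\|v\|_2^2+\Sigma^2/n,\\
\E\|\psi-\psi_0\|_2^2\le\E\sum\psi(\psi-1)\le|T|^2/n .
\end{gather*}
By the Cauchy--Schwarz inequality,
\[
\E\|\pi_gv\|_1\ge|\E\langle\pi_gv,\psi_0\rangle|
\ge\tfrac12\nu|T|-|T|\,\|v\|_2/\sqrt n-2\Sigma .
\]
It remains to use $\Sigma\le|\sum u|+\|w\|_1$ and $\|\pi_gw\|_1\le\|w\|_1$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $0<\lambda<1$ and let $\cS$ be the Toeplitz class. As $n\to\infty$, there are
symmetric doubly stochastic circulant matrices $A$ of order at most $n$, with
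$O(\log n)$ nonzero entries in each row, such that
\[
W_\cS(n,\lambda)\ge m^\reg_\cS(A,\one)\ge n^{\theta_B(\lambda)-o(1)} .
\]
Their row reversals give the same bound for the Hankel class.
\end{theorem}

\begin{proof}
Let $\alpha=\Gamma^{-1}(\lambda)$, so that $1<q<2$ and $\theta_B=1-1/q$. Then
$\phi_\alpha(\tau)\le\lambda\tau$ for all $\tau>0$, with equality at some $\tau_0>0$.

\emph{Step 1: a resolvent on $\Z^d$.}
Let $F(\omega)=d^{-1}\sum_{l=1}^d\cos\omega_l$, and let $u(x)$ be the Fourier
coefficients of $1/(\lambda-\ii F)$. Then
\begin{equation}\label{lap}
u(x)=\ii^{\,x_1+\dots+x_d}\,d\int_0^\infty e^{-\lambda d\tau}
\prod_{l=1}^dJ_{x_l}(\tau)\,{\rm d}\tau .
\end{equation}
By Minkowski's inequality and Lemma~\ref{lem:bes},
\[
\|u\|_q\le d\int_0^\infty e^{d(\phi_\alpha(\tau)-\lambda\tau)}{\rm d}\tau
\le d\int_0^\infty e^{\phi_\alpha(\tau)-\lambda\tau}{\rm d}\tau\le Cd .
\]
Define $y>0$ by $\sinh y=\lambda/2$. If all $|{\rm Im}\,\omega_l|\le y$, then
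$\re(\lambda-\ii F)\ge\lambda/2$. Shifting contours gives
\begin{equation}\label{tail}
|u(x)|\le(2/\lambda)e^{-y\|x\|_1}.
\end{equation}
In particular $u\in\ell^1(\Z^d)$ and $|\sum u|=|\lambda-\ii|^{-1}\le1$.

\emph{Step 2: a large set on which $u$ is constant.}
The numbers $p_j=|J_j(\tau_0)|^qe^{-q\lambda\tau_0}$ form a probability
distribution with entropy $h\in(0,\infty)$. Fix a small $\delta>0$ and put
$\epsilon=(q-1)\delta/4$. Choose a finitely supported rational probability
distribution $p'$ such that
\[
-\sum p_j'\log p_j'\quad\text{and}\quad-\sum p_j'\log p_j
\]
both lie strictly between $(1-\epsilon)h$ and $(1+\epsilon)h$. Let $d$ run through
the multiples of twice a common denominator of the $p_j'$, and put $X=e^{dh}$.

Let $T$ be the set of $x\in\Z^d$ in which each $j$ occurs exactly $dp_j'$ times.
By Stirling's formula, $X^{1-\epsilon}\le|T|\le X^{1+\epsilon}$ for large $d$. The
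function $u$ is constant on $T$. All multiplicities are even, so the integrand in
\eqref{lap} is nonnegative for $x\in T$. Thus the modulus of $u$ on $T$ is
\[
\nu=d\int_0^\infty e^{d\chi(\tau)}{\rm d}\tau,\qquad
\chi(\tau)=\sum_jp_j'\log|J_j(\tau)|-\lambda\tau .
\]
The function $\chi$ is continuous at $\tau_0$, and
$\chi(\tau_0)=q^{-1}\sum p_j'\log p_j>-(1+\epsilon)h/q$. Together with
$|T|\nu^q\le\|u\|_q^q$, this gives, for large $d$,
\[
X^{-1/q-\epsilon}\le\nu\le X^{-1/q+2\epsilon}.
\]

\emph{Step 3: passing to a cyclic group.}
Take a prime $n\in[X^{1+3\delta},2X^{1+3\delta}]$ and put
$\sigma=X^{-1/q+\delta}\ge\nu$. Let $v$ be the restriction of $u$ to the points
with $|u(x)|\le\sigma$ and $\|x\|_\infty<n/2$, and let $w=u-v$. For large $d$ these
points include $T$. By \eqref{tail}, the points outside the box contribute at most
$(2/\lambda)e^{-yn/4}C^d\le1$ to $\|w\|_1$. Hence
\[
\|w\|_1\le1+\sigma^{1-q}\|u\|_q^q\le1+Cd^2X^{\theta_B-4\epsilon},
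\]
\[
\frac{|T|\,\|v\|_2}{\sqrt n}\le\frac{|T|\,\sigma^{1-q/2}\|u\|_q^{q/2}}{\sqrt n}
\le Cd\,X^{\theta_B+\epsilon-\delta}\le Cd\,X^{\theta_B-3\epsilon}.
\]
On the other hand $\nu|T|\ge X^{\theta_B-2\epsilon}$. By Lemma~\ref{lem:hash}, for
large $d$ there is a $g$ with $\|\pi_gu\|_1\ge\frac14X^{\theta_B-2\epsilon}$.

Let $Z$ be the cyclic shift of order $n$, and put
\[
A=\frac1{2d}\sum_{l=1}^d\left(Z^{g_l}+Z^{-g_l}\right).
\]
The map $\pi_g$ preserves convolution, so $\pi_gu$ is the first column of
$(\lambda I-\ii A)^{-1}$. Lemma~\ref{lem:red}(ii) now gives
$m^\reg_\cS(A,\one)\ge n^{\theta_B-O(\delta)}$ for large $d$. Also $d=O(\log n)$,
and consecutive orders $n$ in this construction have bounded ratios. Since $\delta$
was arbitrary, the theorem follows.
\end{proof}

\subsection{The exponent is strictly smaller}

The extremal matrices of Theorem~\ref{thm:main} spread a vector at the critical
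rate during about $\log n$ consecutive steps. We show that a Toeplitz matrix must
fall behind this rate at some time comparable to $\log n$.

For a trigonometric polynomial $a=\sum a_je^{\ii j\omega}$ write
$\|a\|_\cA=\sum|a_j|$. The circle carries normalized Lebesgue measure. The next
lemma combines Maurey's sampling argument~\cite{Pis}, Rudin's inequality for
dissociated sets~\cite{Rud}, and Bourgain's device of removing such sets one after
another~\cite{Bou}.

\begin{lemma}\label{lem:split}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property.
Let $a$ have real coefficients and $\|a\|_\cA\le2$, and let $t_0\ge1$ be an integer.
Then there are an integer $t\in[t_0,C_\eta t_0]$ and a splitting $a=f+h$, with real
coefficients, such that
\begin{itemize}
\item[\textup{(i)}] $\|f\|_\cA\le2$, and the set $B$ of sums of at most $t$
frequencies of $f$, with repetitions and arbitrary signs, satisfies
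$|B|\le e^{\eta t}$;
\item[\textup{(ii)}] $\|h\|_\cA\le4$, and $|h|\le\eta$ outside a set of measure at
most $e^{-t/\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $a\ne0$. Put $R=\lceil6/\eta\rceil$ and $k=t_0\varrho^{2R}$, where
the integer $\varrho$ will be chosen large in terms of $\eta$. We take
$C_\eta=\varrho^{2R}$.

Draw $\chi_1,\dots,\chi_k$ independently, each equal to $\sign(a_j)e^{\ii j\omega}$
with probability $|a_j|/\|a\|_\cA$. Put
$\tilde a=(\|a\|_\cA/k)\sum_l\chi_l$. At each $\omega$, Hoeffding's inequality for
the real and imaginary parts bounds the probability of $|a-\tilde a|>\eta/3$ by
$4e^{-\eta^2k/144}$. By Fubini's theorem we can fix the $\chi_l$ so that
$|a-\tilde a|\le\eta/3$ outside a set of at most this measure. Let $g_l$ be the
frequency of $\chi_l$.

Call a set of indices $\Lambda$ \emph{dissociated} if the sums $\sum_{l\in I}g_l$,
$I\subseteq\Lambda$, are all distinct. Remove from $\{1,\dots,k\}$ a largest
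dissociated set, and repeat until only zero frequencies remain. The sizes of the
removed sets do not increase. The $R$ intervals $(t/\varrho,\,t\varrho]$ with
$t=t_0\varrho^{2i-1}$, $1\le i\le R$, are disjoint. So for one such $t$, the removed
sets whose sizes lie in $(t/\varrho,\,t\varrho]$ contain at most $k/R$ indices in
total. Their contribution to $\tilde a$ has modulus at most $2/R\le\eta/3$. Let $f$
be the contribution of the sets of size at most $D=t/\varrho$ and of the zero
frequencies, and put $h=a-f$. The two bounds on $\|\cdot\|_\cA$ are clear.

To prove (ii), consider the removed sets with $|\Lambda|>\varrho t$. They
contribute $\|a\|_\cA Y$, where
\[
Y=\sum_\Lambda\frac{|\Lambda|}k\,\chi_\Lambda,\qquad
\chi_\Lambda=\frac1{|\Lambda|}\sum_{l\in\Lambda}\chi_l .
\]
Let $|\zeta|=1$ and $s>0$. We use $e^{\sigma y}\le\cosh\sigma+y\sinh\sigma$ for
$|y|\le1$. By dissociativity, every nonempty product of the functions
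$\re(\zeta\chi_l)$ over distinct $l\in\Lambda$ has integral zero. Thus
\[
\int e^{s\re(\zeta\chi_\Lambda)}\le\big(\cosh(s/|\Lambda|)\big)^{|\Lambda|}
\le e^{s^2/(2\varrho t)} .
\]
The weights $|\Lambda|/k$ add up to at most one, so by convexity the same bound
holds for $Y$. Chernoff's bound for $\zeta=\pm1,\pm\ii$ shows that $2|Y|\le\eta/3$
outside a set of measure at most $4e^{-\eta^2\varrho t/144}$. Since
$k\ge\varrho t$, we get $|h|\le\eta$ outside a set of measure at most
$8e^{-\eta^2\varrho t/144}$. This is at most $e^{-t/\eta}$ for large $\varrho$.

To prove (i), note that the indices used in $f$ contain no dissociated set of size
greater than $D$. Let $B_+$ be the set of sums $\sum z_lg_l$ over these indices,
with integers $z_l\ge0$ and $\sum z_l\le t$. For each element of $B_+$ choose the
representation $z$ that comes first in the graded lexicographic order $\prec$.
The support of $z$ is dissociated. Otherwise it has two subsets $I,I'$ with equal
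sums and $1_I\prec1_{I'}$, and then $z-1_{I'}+1_I$ is an earlier representation.
Therefore
\[
|B_+|\le\sum_{j\le D}\binom kj\binom tj\le(ek/D)^{2D}.
\]
Since $B\subseteq B_+-B_+$ and $k/D\le\varrho^{2R}$,
\[
\log|B|\le\frac{4t}\varrho\,(1+2R\log\varrho),
\]
which is at most $\eta t$ for large $\varrho$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\cS$ be the class of Toeplitz or of Hankel matrices, square or rectangular.
For every $0<\lambda<1$ there is an $\varepsilon=\varepsilon(\lambda)>0$ such that
\[
W_\cS(n,\lambda)\le C\,n^{\theta(\lambda)-\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $A=(a_{i-j})$ satisfy \eqref{norm}. Each coefficient occurs in the first row or
the first column, so the symbol satisfies $\|a\|_\cA\le2$. Put
$\alpha_0=\Phi^{-1}(\lambda)<1$, $\tau=\lambda/8$ and $\mu=1+2\tau^2$. Choose
$\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
8e^{-1/(2\eta)}\le\eta,\qquad
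e^{\eta/2}\left(\mu+8\tau\eta^{1-\alpha_0}\right)\le1+4\tau^2 .
\end{equation}
For large $n$, apply Lemma~\ref{lem:split} with
$t_0=\lfloor\theta\log n/(2C_\eta)\rfloor$. This gives $K=K_f+K_h$, where $K_f$ and
$K_h$ are built as in \eqref{K} from the Toeplitz matrices with symbols $f$ and $h$.

Put $U=I-\tau K_f$. Since $K_f$ is skew-symmetric with $\|K_f\|_2\le2$, we have
$\|U\|_2\le\sqrt{1+4\tau^2}\le\mu$. Also $\|U\|_1\le4$ and $\|K_h\|_1\le4$.
Parseval's identity and part (ii) of the lemma give, for every vector $v$,
\begin{equation}\label{Kh}
\|K_hv\|_2\le\eta\|v\|_2+4e^{-t/(2\eta)}\|v\|_1 .
\end{equation}

Expand $(I-\tau K)^t=(U-\tau K_h)^t$. Let $\Pi$ be one of the resulting products,
with $j$ factors $K_h$ and $t-j$ factors $U$. We estimate $\Pi e_l$ in two norms.

Each vector to which a factor is applied has 1-norm at most $4^{t-1}$. So
\eqref{Kh} and the first condition in \eqref{eta} give
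\[
\|\Pi e_l\|_2\le\mu^{t-j}\left(\eta^j+t\,4^te^{-t/(2\eta)}\right)
\le2\eta^j\mu^{t-j}.
\]

Next, number the indices within each of the two blocks of \eqref{K}. Write $K_h$ as
a linear combination of truncated shifts, one for each diagonal of each off-diagonal
block. The absolute values of the coefficients add up to at most $8$. If every factor
$K_h$ in $\Pi$ is replaced by one such shift, the resulting vector has 2-norm at most
$\mu^{t-j}$. In each block it is supported on a translate of $B$. By the
Cauchy--Schwarz inequality,
\[
\|\Pi e_l\|_1\le8^j\mu^{t-j}\sqrt{2|B|}.
\]

Let $0<\alpha<\alpha_0$. From $\|v\|_q\le\|v\|_1^\alpha\|v\|_2^{1-\alpha}$ we obtain
\[
\|\Pi e_l\|_q\le2e^{\eta t/2}\mu^{t-j}\left(8\eta^{1-\alpha_0}\right)^j .
\]
Summing over all products, with their coefficients $(-\tau)^j$, and using
\eqref{eta} gives $\|(I-\tau K)^te_l\|_q\le2(1+4\tau^2)^t$. Put
$Q=(I-\tau K)/(1+\tau\lambda)$. Since $\tau\lambda=8\tau^2$,
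\begin{equation}\label{Qt}
\|Q^te_l\|_q\le2e^{-\gamma t},\qquad\gamma=\log\frac{1+8\tau^2}{1+4\tau^2}>0 .
\end{equation}

We have $I-Q=\tau(\lambda I+K)/(1+\tau\lambda)$, and therefore
\[
Ge_l=\frac{\tau}{1+\tau\lambda}\sum_{i=0}^{t-1}Q^ie_l+GQ^te_l .
\]
As $\|Q\|_1\le2$ and $t\le\frac\theta2\log n$, the first term has 1-norm at most
$2^t\le n^{\theta/2}$. To the first block of the second term apply H\"older's
inequality, \eqref{Gq} and \eqref{Qt}. By \eqref{col},
\[
\lambda\|P\|_\infty\le n^{\theta/2}
+\frac{2e^{\gamma}}{\lambda-\Phi(\alpha)}\;n^{(1-\alpha)/2-\gamma\theta/(2C_\eta)} .
\]
Neither $\gamma$ nor $C_\eta$ depends on $\alpha$. For $\alpha$ close enough to
$\alpha_0$, the last exponent is therefore smaller than $\theta=(1-\alpha_0)/2$.
Lemma~\ref{lem:red}(i) completes the proof for large $n$, and \eqref{Pup} covers the
remaining values.
\end{proof}

\section{Nonlinear Structures}\label{sec:non}

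In this section we show that Vandermonde and Cauchy structure removes the growth.
Both cases follow from one weighted energy estimate.

\begin{lemma}\label{lem:wt}
Let $K$ be real and skew-symmetric, let $\lambda>0$, and fix an index $l$. Suppose
that there are numbers $\rho_i>0$ with
\[
\sum_i1/\rho_i\le4,\qquad|K_{ij}|\,|\rho_i-\rho_j|\le1,\qquad|K_{il}|\le1/\rho_i
\]
for all $i,j$. Then $G=(\lambda I+K)^{-1}$ satisfies
$\lambda\|Ge_l\|_1\le(2+8/\lambda)^{1+64/\lambda^2}$.
\end{lemma}

\begin{proof}
Put $y=GKe_l$, so that $\lambda Ge_l=e_l-y$. Order the indices so that $\rho_i$ is
nondecreasing, and put $N_j=1+\sum_{i\le j}|y_i|$.

Fix $j$, and let $w_i=\min\{\rho_i,\rho_j\}$ and $S=\sum w_iy_i^2$. Multiplying row
$i$ of $(\lambda I+K)y=Ke_l$ by $w_iy_i$ and summing gives
\[
\lambda S=\sum_kw_ky_kK_{kl}+\sum_{i<k}(w_k-w_i)K_{ik}y_iy_k .
\]
The terms with $i\ge j$ in the second sum vanish. Since $w_i/\rho_i$ is
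nonincreasing, $0\le w_k-w_i\le(\rho_k-\rho_i)w_k/\rho_k$ for $i<k$. Hence
\[
\lambda S\le N_{j-1}\sum_k\frac{w_k}{\rho_k}|y_k|\le2N_{j-1}\sqrt S ,
\]
and so
\begin{equation}\label{en}
\Big(\sum_{i\le j}\rho_iy_i^2\Big)^{1/2}\le2N_{j-1}/\lambda .
\end{equation}

Divide the indices into consecutive groups, closing a group as soon as its sum of
$1/\rho_i$ exceeds $\lambda^2/16$. There are at most $1+64/\lambda^2$ groups. For a
group $\{i+1,\dots,j\}$, the Cauchy--Schwarz inequality and \eqref{en} give
\[
N_{j-1}-N_i\le N_{j-1}/2,\qquad|y_j|\le4N_{j-1}/\lambda .
\]
Thus $N_j\le(2+8/\lambda)N_i$. Since $N_0=1$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:vc}
Let $\cS$ consist of the scalar multiples of Vandermonde matrices $(a_j^{\,i-1})$,
or of the Cauchy matrices $(1/(u_i-v_j))$, with real nodes. For all $\lambda>0$ and
all $n$,
\[
W_\cS(n,\lambda)\le2(1+\beta)\,\lambda^{-2}(2+8/\lambda)^{1+64/\lambda^2}.
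\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}(i) and \eqref{col}, it suffices to find numbers $\rho_i$ as in
Lemma~\ref{lem:wt} for the matrix $K$ in \eqref{K} and each column index $l$ of $A$.

\emph{Vandermonde matrices.} Discard any zero rows of $A$, which do not affect $P$,
and put $1/\rho_i=\max_j|K_{ij}|$. The second and third conditions are immediate.
Each column of $|A|$ attains its maximum in the first or last row, so the column
maxima add up to at most $2$. The row maxima all lie in the column of a node of
largest modulus, so they add up to at most $1$.

\emph{Cauchy matrices.} Let $z_i$ be the node that belongs to index $i$ of $K$. Let
$u_*$ be a $u$-node nearest to $v_l$, and put
\[
\rho_i=\tfrac12\left(|z_i-v_l|+|u_*-v_l|\right).
\]
Then $|\rho_i-\rho_j|\le|z_i-z_j|$, which gives the second condition. For a $u$-node,
$\frac12|z_i-v_l|\le\rho_i\le|z_i-v_l|$. This gives the third condition, and shows
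that the $u$-nodes contribute at most $2\|A\|_1\le2$ to $\sum1/\rho_i$. For a
$v$-node, $K_{il}=0$ and $\rho_i\ge\frac12|z_i-u_*|$. So the $v$-nodes contribute at
most $2\|A\|_\infty\le2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:vc} concerns entrywise perturbations of $A$. For these two classes
the structured numbers of \cite{DWQ} perturb the nodes instead. By the chain rule they
exceed $m^\reg$ by at most the factor $\max\{1,m-1\}$ in the Vandermonde case, and
$\max_{i,j}(|u_i|+|v_j|)/|u_i-v_j|$ in the Cauchy case.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
With $y=\sinh(s/3)$ we have $\sinh(2s/3)/\cosh s=2y/(1+4y^2)$, so $\Phi(2/3)=1/2$.
With $y=\sinh(s/2)$ we have $\sinh(s/2)/\cosh s=y/(1+2y^2)$, so
$\Phi(1/2)=1/\sqrt8$. The worst mixed condition number therefore has the exact order
$n^{1/6}$ at $\lambda=1/2$, and $n^{1/4}$ at $\lambda=1/\sqrt8$. At $\lambda=1/100$,
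Theorem~\ref{thm:low} gives Toeplitz problems with structured mixed condition number
at least $n^{0.49-o(1)}$, although $\|PA^\top\|_2\le50$.
\end{example}

\begin{example}
The growth is not shared by every regularization method. Asymptotic regularization
uses the operator $\int_0^{1/\lambda^2}e^{-tA^\top A}A^\top{\rm d}t$. Under
\eqref{norm} its maximum norm is at most $e^{1/\lambda^2}$ in every dimension.
\end{example}

\begin{example}
Take the problems of Theorem~\ref{thm:main} with $b=\one$. By \eqref{dx}, row $l$ of
the derivative with respect to relative perturbations has the entries
\[
\big(P_{lj}r_i-(PA^\top)_{li}(x_\lambda)_j\big)a_{ij}
\qquad\text{and}\qquad(PA^\top)_{li}.
\]
Its 2-norm is at most $\lambda^{-2}+\lambda^{-1}$. The statistical estimator of the
mixed condition number in \cite{DWQ} estimates these 2-norms, whereas $m^\reg$ is
governed by the 1-norms of the same rows. On these problems the two quantities differ
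by a factor of at least $c\,n^{\theta(\lambda)}$.
\end{example}

\section{Concluding Remarks}

Under the normalization \eqref{norm} and at a fixed parameter $0<\lambda<1$, the worst
mixed condition number of Tikhonov regularization in standard form has the exact order
$n^{\theta(\lambda)}$. Toeplitz and Hankel structure lowers the exponent but leaves it
positive. Vandermonde and Cauchy structure makes the condition number bounded.

These are worst-case statements, and the extremal matrices are not discretizations of
one fixed kernel. The gain $\varepsilon(\lambda)$ obtained in Theorem~\ref{thm:gap} is
very small, and the constant in Theorem~\ref{thm:vc} is very large for small
$\lambda$. The main open problem is the exact exponent for Toeplitz matrices, and in
particular whether it equals $\theta_B(\lambda)$.

\end{document}
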